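# THE LEADER'S GAIN FROM RESTRICTING THE FOLLOWER TO A GRID IN BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combined optimality condition of Ye and Zhu for bilevel programs attaches a multiplier $\beta$ to the follower's first order condition. A follower restricted to a grid has no first order condition, and we ask what trace $\beta$ leaves as the mesh $h$ tends to zero. We consider smooth, possibly nonconvex programs with a unique nondegenerate solution and no coupling constraints. If the follower's optimal responses are interior and a nonresonance condition holds, the grid improves the leader's value by $\sigma h+o(h)$, where $\sigma$ is the support function of a Voronoi cell at $\beta$. Suppose instead that $\beta\ne0$, that $p\ge1$ lower level constraints are active, and that the leader can shift them independently. Then for almost every lattice in $\mathbb R^m$ the improvement is $h^{\gamma+o(1)}$ with $\gamma=2m/(2m+2p+r)$, where $r$ is the number of directions in which the leader can turn a constraint normal. If every normal can be turned in all directions, we determine the order for every lattice. For a follower with a linear objective on a disc the exact order can be $h^{4/7}$.

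**Key words.** bilevel programming problems, value function, combined approach, discretization, integer follower, geometry of numbers

**AMS subject classifications.** 90C31, 90C26, 90C11, 11H06

## 1. Introduction

We study the bilevel program

$$\text{BLPP}\qquad v:=\min\{F(x,y):\ x\in X,\ y\in S(x)\},$$

where $X\subseteq\mathbb R^n$ and $S(x)$ is the solution set of

$$P_x:\qquad V(x):=\min\{f(x,y):\ y\in Y(x)\},\qquad Y(x):=\{y\in\mathbb R^m:g(x,y)\le0\}.$$

The functions $F,f$ and the finitely many components of $g$ are of class $C^3$. No convexity is assumed.

Let $\Lambda\subset\mathbb R^m$ be a lattice of full rank, and let $\Gamma=a+h\Lambda$ be the grid with mesh $h>0$ and offset $a$. Write $S_h(x)$ and $V_h(x)$ for the solution set and the value of $P_x$ with the additional constraint $y\in\Gamma$. The discretized program and the *leader's gain* are

$$\text{BLPP}_h\qquad v_h:=\inf\{F(x,y):\ x\in X,\ y\in S_h(x)\},\qquad \Delta_h:=v-v_h.$$

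This model arises when the follower's decisions come in small indivisible units, and when a nonconvex lower level problem is solved by enumeration.

Ye and Zhu [16] showed, starting from an example of Mirrlees [10], that a multiplier rule for BLPP must in general use two descriptions of the follower. One is the inequality $f\le V$. The other is the Karush–Kuhn–Tucker (KKT) system of $P_x$, whose stationarity equation carries a multiplier $\beta$. On a grid only the first description survives. What, then, does $\beta$ say about $\text{BLPP}_h$? We show that it governs the leading term of $\Delta_h$.

Throughout, $c,C$ denote positive constants that may change from line to line. They may depend on the data and on $\Lambda$, but not on $h$ or $a$. The symbols $O$, $o$, $\asymp$ and the phrase "for small $h$" are uniform in $a$. The dual lattice is $\Lambda^*:=\{q:\langle q,\ell\rangle\in\mathbb Z\ \forall \ell\in\Lambda\}$. "Almost every lattice" refers to the invariant probability measure on lattices of covolume one, which is preserved by $\Lambda\mapsto\Lambda^*$.

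We often use the Lyusternik–Graves theorem [4]: near a point where a $C^1$ map has a surjective derivative, an equation with small residual $\delta$ can be solved by a move of length at most $C\delta$, uniformly under small $C^1$ changes of the map. We also need three facts about lattices.

**Proposition 1.1.**

(i) (Flatness; see [2].) *If an ellipsoid $\mathcal E$ centered at $0$ has a translate that misses $\Gamma$, then $\max_{w\in\mathcal E}\langle q,w\rangle\le C_mh$ for some $q\in\Lambda^*\setminus\{0\}$.*

(ii) (Kronecker; see [5].) *If no nonzero vector of $\Lambda^*$ is orthogonal to a subspace $E$, then $E+\Lambda$ is dense in $\mathbb R^m$.*

(iii) ([13] and [1, Theorem 2.2].) *Let $m\ge2$, and let $B\subset\mathbb R^m\setminus\{0\}$ be measurable with positive volume. A random lattice of covolume one meets $B$ with probability at most $\operatorname{vol}B$, and misses $B$ with probability at most $C_m/\operatorname{vol}B$.*

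### 1.1. The combined approach

Call a local minimizer of a nonlinear program *nondegenerate* if it satisfies the linear independence constraint qualification, strict complementarity, and the second order sufficient condition. Assumptions (A1)–(A3) below are in force throughout the paper.

**(A1)** The sets $X$ and $\{(x,y):x\in X,\ y\in Y(x)\}$ are compact. For each $x\in X$, the set $Y(x)$ is the closure of $\{y:g(x,y)<0\}$. BLPP has a unique global solution $(\bar x,\bar y)$, and $\bar x\in\operatorname{int}X$.

**(A2)** $S(\bar x)=\{y^0,\dots,y^k\}$, where $y^0=\bar y$ and each $y^i$ is nondegenerate for $P_{\bar x}$.

By standard sensitivity theory [4], each $y^i$ continues to a $C^2$ branch of local minimizers $y^i(x)$, with values $V_i(x)$. There are disjoint balls $U_i$ centered at $y^i$ such that, for $x$ near $\bar x$,

$$f(x,y)\ge V_i(x)+c|y-y^i(x)|^2\quad\text{on }U_i\cap Y(x),\tag{1.1}$$

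and $f(x,y)\ge V_0(x)+c$ on the rest of $Y(x)$. Put

$$y(x):=y^0(x),\qquad \varphi(x):=F(x,y(x)),\qquad e_i:=V_0-V_i\quad(i=1,\dots,k).$$

Then $\bar x$ is a local solution of $\min\{\varphi(x):e(x)\le0\}$.

**(A3)** This local solution is nondegenerate. Its multipliers are denoted by $\mu_1,\dots,\mu_k>0$.

The case $k=0$ is allowed. Let $M:=\{x:e(x)=0\}$ be the manifold on which the follower's ties persist, and let $T$ be its tangent space at $\bar x$. Moves along $M$ cost the leader only a second order amount. Set

$$D(x):=|x-\bar x|^2+|e(x)|.$$

By (A3), the function $\varphi+\sum\mu_ie_i-v$ lies between $c|x-\bar x|^2-C|e(x)|^2$ and $C|x-\bar x|^2$ near $\bar x$. If $e_i\le\delta$ with $\delta\ge0$, then $-e_i\ge|e_i|-2\delta$. Hence, near $\bar x$,

$$\varphi(x)\le v+CD(x),\qquad \operatorname{dist}(x-\bar x,T)\le CD(x),\tag{1.2}$$

$$\varphi(x)\ge v+cD(x)-C\delta\quad\text{if }e_i(x)\le\delta\text{ for all }i.\tag{1.3}$$

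Let $I$ index the constraints active at $(\bar x,\bar y)$, and let $p=|I|$. Let $\bar u$ be the lower level multiplier, $L=f+\langle\bar u,g\rangle$, and $H=\nabla^2_{yy}L(\bar x,\bar y)$. Let $N$ be the span of the gradients $\nabla_yg_j(\bar x,\bar y)$, $j\in I$, and let $P$ be the orthogonal projection onto $N^\perp$. Finally put

$$b:=-P\nabla_yF(\bar x,\bar y).$$

In this setting the condition of [16, Theorem 3.2] at $(\bar x,\bar y)$ can be written as

$$\begin{aligned}0&=\nabla_xF+\textstyle\sum_i\mu_i\nabla e_i+(\nabla_x\nabla_yL)^\top\beta+\nabla_xg_I^\top\eta,\\ 0&=\nabla_yF+H\beta+\nabla_yg_I^\top\eta,\qquad \beta\in N^\perp.\end{aligned}\tag{1.4}$$

Here $\mu_i$ and $\eta$ correspond to $\mu\lambda^i$ and $(\eta^g-\mu\bar u)_I$ in [16]. The second line determines $\beta$ and $\eta$, and the first line is then the equation $\nabla\varphi+\sum\mu_i\nabla e_i=0$. The calmness condition behind the combined approach was later shown to be generic for $n=1$ in [8].

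**Proposition 1.2.** *We have $PH\beta=b$, and $\beta=0$ if and only if $b=0$. This is the case exactly when the KKT condition of the value function approach [15] holds at $(\bar x,\bar y)$.*

*Proof.* Apply $P$ to the second line of (1.4), and recall that $H$ is positive definite on $N^\perp$. The condition of [15] is
$$0\in\nabla F+\mu(\nabla f-\partial V(\bar x)\times\{0\})+\nabla g_I^\top\eta^g,\qquad \mu\ge0,\quad\eta^g\ge0,$$
where $\partial V(\bar x)=\operatorname{co}\{\nabla V_i(\bar x)\}$. Its $y$-component forces $b=0$. Conversely, if $\beta=0$, it follows from (1.4) on taking $\mu\ge\sum\mu_i$ so large that $\eta+\mu\bar u_I\ge0$. ∎

### 1.2. Followers on a grid

Relaxing the follower's integrality gives neither an upper nor a lower bound for a bilevel program; see Moore and Bard [11] and the examples in [12]. The closest quantitative work that we know is that of Sankaranarayanan and Vatsalya [12]. For an unconstrained convex quadratic follower, they use flatness to bound the distance between the integer and continuous responses, and they deduce an additive guarantee for the leader. After rescaling this is a bound of order $h$. They also treat a class of linear followers.

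Jiang et al. [7] discretize a nonconvex lower level problem and bound the error in its value function. Single level proximity and integrality gaps are studied in [6, 9], and discretization rates for semi-infinite programs in [14]. None of these results determines the sign or the exact order of $\Delta_h$.

The next proposition localizes the question. Put $\delta_h=h^2$ if no constraint is active at any point of $S(\bar x)$, and $\delta_h=h$ otherwise.

**Proposition 1.3.**

(i) *For $x$ near $\bar x$ and small $h$, each $U_i\cap Y(x)$ contains a grid point at which $f(x,\cdot)\le V_i(x)+C\delta_h$.*

(ii) *The pairs $(x,z)$ with $x\in X$, $z\in Y(x)$, $f(x,z)\le V_h(x)$, and $F(x,z)\le v$ tend uniformly to $(\bar x,\bar y)$ as $h\to0$. For small $h$ they satisfy*

$$0\le f(x,z)-V_0(x)\le C\delta_h,\qquad \varphi(x)\ge v+cD(x)-C\delta_h.\tag{1.5}$$

*Proof.* (i) Choose $\omega$ with $\langle\nabla_yg_j(\bar x,y^i),\omega\rangle=-1$ for the constraints active at $y^i$. For a large constant $K$, the grid point nearest to $y^i(x)+Kh\omega$ is feasible and lies within $Ch$ of $y^i(x)$. If no constraint is active, then $\nabla_yf(x,y^i(x))=0$, and the error in $f$ is $O(h^2)$.

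(ii) Let such pairs converge to $(x',z')$ as $h\to0$. If $g(x',y)<0$, the grid points nearest to $y$ are eventually feasible, so $f(x',z')\le f(x',y)$. By (A1), $z'\in S(x')$, and hence $(x',z')=(\bar x,\bar y)$. Thus $z\in U_0$ for small $h$, and $V_0(x)\le f(x,z)\le V_i(x)+C\delta_h$ for $i=0,\dots,k$. Now apply (1.3). ∎

Under (A1)–(A3) we prove the following.

* If no constraint is active on $S(\bar x)$ and $\nabla y(\bar x)T$ lies in no lattice hyperplane, then $\Delta_h=\sigma h+o(h)$. The constant $\sigma$ is explicit, and it is positive exactly when $\beta\neq0$ (Theorem 2.1).
* If $p\ge1$, $\beta\ne0$, and the leader can shift the active constraints along $T$, then $\Delta_h=h^{2m/(2m+2p+r)+o(1)}$ for almost every lattice, where $r$ is a rank computed from second derivatives (Theorem 3.1).
* If in addition the leader can turn every constraint normal in all directions, we obtain the order of $\Delta_h$ for every lattice. Here a single active constraint independent of $x$ may replace the shifting hypothesis (Theorem 3.2).
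* If $\beta=0$, then $\Delta_h=O(\delta_h)$. The combined program with a discretized value function has this accuracy for every $\beta$ (Proposition 3.1).

In each of the first three settings, therefore, failure of the value function approach means that every sufficiently fine grid benefits the leader. This does not come from optimistic tie breaking. Each lower bound on $\Delta_h$ is proved by finding an $x$ at which *all* of $S_h(x)$ is favorable, so the estimates also hold for the pessimistic version of $\text{BLPP}_h$.

Section 2 starts from an example and treats interior responses. Section 3 treats active constraints, and section 4 illustrates the exponents and the role of the hypotheses.

## 2. An example

*Example 2.1.* Let $X=[-1,1]\times[\frac12,2]$, $Y(x)=[-3,3]$, $\Lambda=\mathbb Z$, and

$$F=x_1+(x_2-1)^2+x_2-y,\qquad f=(y^2-x_2^2)^2-x_1y.$$

A positive response occurs only for $x_1\ge0$. It satisfies $0\le y-x_2\le x_1/2$, so $F\ge x_1/2+(x_2-1)^2$. A negative response satisfies $y\le-x_2$, so $F\ge x_2^2$. Hence $\bar x=(0,1)$, $\bar y=1$, $v=0$, and $S(\bar x)=\{1,-1\}$. The multipliers are $\mu_1=7/16$ and $\beta=1/8$. As in Mirrlees' problem, both parts of the combined condition are needed.

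On a grid, the follower essentially rounds $x_2$ to the nearest grid point. The leader can place $x_2$ just above the midpoint of two grid points near $1$, and take $x_1$ of order $h^2$ to exclude the negative response. These adjustments cost $O(h^2)$. The follower then rounds upward by almost $h/2$, and the leader gains $h/2+O(h^2)$ for every offset.

In higher dimensions, rounding takes place in the metric $H$. The possible rounding errors, divided by $h$, form the Voronoi cell

$$\Omega:=\{w:\ 2\langle w,H\ell\rangle\le\langle\ell,H\ell\rangle\ \ \forall\ell\in\Lambda\}.$$

When $p=0$, this is a polytope with $0$ in its interior, and $b=H\beta$. Define

$$\sigma:=\max_{w\in\Omega}\langle H\beta,w\rangle,\qquad E:=\nabla y(\bar x)T.$$

**Theorem 2.1.** *Assume (A1)–(A3), and suppose that no constraint is active at any point of $S(\bar x)$.*

(i) *For small $h$ we have $\Delta_h\le\sigma h+Ch^2$, and $\Delta_h\ge\sigma h-Ch^2$ for a suitable offset.*

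(ii) *If no nonzero vector of $\Lambda^*$ is orthogonal to $E$, then $\Delta_h=\sigma h+o(h)$ uniformly in the offset. If $E=\mathbb R^m$, the remainder is $O(h^2)$.*

(iii) *If some nonzero $q\in\Lambda^*$ is orthogonal to $E$ and the maximizer defining $\sigma$ is unique, then $\limsup_{h\to0}\Delta_h/h<\sigma$ for suitable offsets $a_h$.*

*Proof.* Let $w^*$ be a maximizer. For bounded $w$ and $\ell$, Taylor's formula gives

$$f(x,y(x)+hw-h\ell)-f(x,y(x)+hw)=\tfrac{h^2}2\big(\langle\ell,H\ell\rangle-2\langle w,H\ell\rangle+O(h+|x-\bar x|)\big).\tag{2.1}$$

*Upper bound.* Let $z\in S_h(x)$ and $F(x,z)\le v$. By (1.1) and (1.5), $w:=(z-y(x))/h$ is bounded. Applying (2.1) to the finitely many $\ell$ that define facets of $\Omega$ gives $w\in(1+C(h+|x-\bar x|))\Omega$. Moreover,

$$F(x,z)=\varphi(x)-h\langle b,w\rangle+O(h^2+h|x-\bar x|).\tag{2.2}$$

By (1.5) and Young's inequality,

$$F(x,z)\ge v-h\langle b,w\rangle+cD(x)-Ch^2.\tag{2.3}$$

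Since $\langle b,w\rangle\le\sigma+C(h+|x-\bar x|)$, a second use of Young's inequality yields $\Delta_h\le\sigma h+Ch^2$.

*Lower bounds.* Let $K$ be a large constant. Suppose that $|x-\bar x|=O(h)$ and

$$e_i(x)=-Kh^2\ \ \forall i,\qquad z=y(x)+hw\in\Gamma,\qquad w\in\big(1-K(h+|x-\bar x|)\big)\Omega.\tag{2.4}$$

Then $f(x,z)\le V_0(x)+Ch^2<V_i(x)$ for $i\ge1$, with $C$ independent of $K$. By (1.1), every point of $S_h(x)$ is within $Ch$ of $y(x)$, and (2.1) shows that $S_h(x)=\{z\}$. Now (1.2) and (2.2) give $\Delta_h\ge h\langle b,w\rangle-O(h^2)$. It remains to arrange (2.4) with $w$ close to $w^*$.

For (i), solve $e_i(x)=-Kh^2$ with $x=\bar x+O(h^2)$. Take $w=(1-2Kh)w^*$ and $a=y(x)+hw$.

For (ii), let $W$ be an open ball, as close to $w^*$ as we wish, whose closure lies in $\operatorname{int}\Omega$. By Proposition 1.1(ii), the sets $\nabla y(\bar x)d+W$, $d\in T$, cover the torus $\mathbb R^m/\Lambda$. Finitely many of them suffice. So there are $d$ in a fixed finite subset of $T$ and $w'\in W$ such that
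$$\bar y+h\nabla y(\bar x)d+hw'\in\Gamma.$$
Since $e(\bar x+hd)=O(h^2)$, some $x=\bar x+hd+O(h^2)$ satisfies $e_i(x)=-Kh^2$ for all $i$. Then (2.4) holds with $w=w'+O(h)$, which proves the first claim.

If $E=\mathbb R^m$, the map $x\mapsto(e(x),y(x))$ has a surjective derivative at $\bar x$. Let $z$ be a grid point nearest to $\bar y$. For every $w\in\Omega$ we can solve $e_i(x)=-Kh^2$ and $y(x)=z-hw$ with $|x-\bar x|\le Ch$. The choice $w=(1-K(1+C)h)w^*$ proves the second claim.

For (iii), choose $a_h$ with $\langle q,a_h-\bar y\rangle=h(\langle q,w^*\rangle+\frac12)$. Suppose that feasible pairs satisfy $F(x,z)=v-\sigma h+o(h)$ along a sequence $h\to0$. Uniqueness of $w^*$ implies $\sigma>0$, so (2.3) applies. It forces $w\to w^*$ and $D(x)=o(h)$. By (1.2), $\operatorname{dist}(y(x)-\bar y,E)=o(h)$. Hence $\langle q,z-\bar y\rangle/h\to\langle q,w^*\rangle$, which contradicts $\langle q,z-a_h\rangle\in h\mathbb Z$. ∎

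*Remark 2.1.* (i) If $E\ne\{0\}$, the hypothesis of (ii) holds for almost every lattice. One free direction then lets the leader obtain the most favorable rounding error, whatever the dimension $m$.

(ii) In Mirrlees' problem, as presented in [16, section 2], we have $n=k=1$. The tie uses up the leader's only variable, so $E=\{0\}$. For $\Lambda=\mathbb Z$ we get $\sigma=1-\bar y\approx0.043$. By (i) and (iii), the first order gain depends on the offset.

## 3. Active lower level constraints

When constraints are active, the follower's nearly optimal points form a thin set. The leader can try to tilt this set relative to a family of grid hyperplanes, so that it meets the grid only on the side that the leader prefers.

Let $P_x$ be the orthogonal projection onto $\{w:\nabla_yg_I(x,y(x))w=0\}$. It is $C^2$ in $x$, and $P_{\bar x}=P$. For $\nu=\sum_{j\in I}\alpha_j\nabla_yg_j(\bar x,\bar y)\in N$, define $A_\nu:T\to N^\perp$ by

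$$A_\nu d:=\frac{d}{ds}P_{\bar x+sd}\,\nu\Big|_{s=0}=-P\sum_{j\in I}\alpha_j\big(\nabla_x\nabla_yg_j+\nabla^2_{yy}g_j\nabla y(\bar x)\big)d.$$

Let $q=\nu+\tau$ with $\nu\in N$ and $\tau\in N^\perp$, and let $x=\bar x+d+d'$ with $d\in T$. Taylor's formula gives

$$P_xq=\tau+A_\nu d+O\big(|d||\tau|+(|d|^2+|d'|)|q|\big).\tag{3.1}$$

**Definition 3.1.** *The* shifting condition *holds if $\nabla_xg_I(\bar x,\bar y)T=\mathbb R^p$. The* turning rank *is $r:=\max_{\nu\in N}\operatorname{rank}A_\nu$. The* turning condition *holds if $A_\nu T=N^\perp$ for every $\nu\in N\setminus\{0\}$.*

Thus $r\le\min\{n-k,m-p\}$. Note also that $\beta\ne0$ implies $p\le m-1$. We first describe the sets

$$Z(x,t):=\{y\in U_0\cap Y(x):\ f(x,y)\le V_0(x)+t^2\}.$$

**Lemma 3.1.** *Let $x$ be near $\bar x$, let $t>0$ be small, and write $w=y-y(x)$.*

(i) *If $y\in Z(x,t)$, then $|w|\le Ct$, $|w-P_xw|\le Ct^2$, and*
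$$F(x,y)=\varphi(x)-\langle b,w\rangle+O(t^2+t|x-\bar x|).$$

(ii) *If $|w|\le t$ and $-t^2\le g_j(x,y)\le0$ for $j\in I$, then $y\in Z(x,Ct)$.*

(iii) *$Z(x,t)$ contains a translate of the ellipsoid $\{w:t^{-2}|P_xw|^2+t^{-4}|w-P_xw|^2\le c\}$.*

*Proof.* The lower level multipliers $u_j(x)$, $j\in I$, are bounded and bounded away from zero. We have

$$f(x,y)-V_0(x)=-\sum_{j\in I}u_j(x)g_j(x,y)+O(|w|^2),\qquad g_I(x,y)=\nabla_yg_I(x,y(x))w+O(|w|^2).$$

The first identity gives (ii). In (i), the bound on $|w|$ follows from (1.1). The two identities then give $|g_I(x,y)|\le Ct^2$ and $|w-P_xw|\le Ct^2$. Therefore $F(x,y)-\varphi(x)=\langle P_x\nabla_yF(x,y(x)),w\rangle+O(t^2)$, which proves (i).

For (iii), take a bounded $\omega(x)$ with $\langle\nabla_yg_j(x,y(x)),\omega(x)\rangle=-1$ for $j\in I$. If $|P_xw'|\le c's$ and $|w'-P_xw'|\le c's^2$, then
$$g_j\big(x,\,y(x)+\tfrac12s^2\omega(x)+w'\big)=-\tfrac12s^2+O(c's^2+s^4).$$
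For small $c'$ and $s$ this lies in $[-s^2,0]$. Apply (ii) with $s=t/C$ in place of $t$. ∎

A large gain forces the existence of a dual vector that is almost normal to the active constraints. The use of flatness on a set free of lattice points is familiar from the study of integer hulls [3] and from [12].

**Lemma 3.2.** *There is a constant $C_0$ with the following property. If $h$ is small, $z\in S_h(x)$, and $F(x,z)\le v-C_0h$, then there are $t\in(0,C\sqrt h\,]$ and $q\in\Lambda^*\setminus\{0\}$ such that*

$$v-F(x,z)\le Ct,\qquad D(x)\le Ct,\qquad |P_xq|\le Ch/t,\qquad |q|\le Ch/t^2.$$

*Proof.* Put $t=(f(x,z)-V_0(x))^{1/2}$. By (1.5) and Lemma 3.1(i), we have $t^2\le Ch$ and
$$v-F(x,z)+cD(x)\le C_1(t+h).$$
With $C_0=2C_1$ this gives $t\ge h$, and the first two bounds follow. Since $z\in S_h(x)$, the set $Z(x,t/2)$ contains no grid point. Lemma 3.1(iii) and Proposition 1.1(i) give a nonzero $q\in\Lambda^*$ with $t|P_xq|+t^2|q-P_xq|\le Ch$. ∎

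The converse is the main step: a suitably tilted dual vector produces a gain.

**Lemma 3.3.** *Let $p\ge1$ and $\beta\ne0$. There is $\kappa_0>0$ such that the following holds for each $\kappa\in(0,\kappa_0]$ and all small $h$. Suppose that $x$, $q\in\Lambda^*\setminus\{0\}$, and $t,\rho>0$ satisfy*

$$h\le\kappa t,\quad \rho t\le\kappa h,\quad |q|t\le\kappa\rho,\quad |x-\bar x|^2\le\kappa t,\quad |P_xq-\rho b|\le\kappa\rho.\tag{3.2}$$

*Suppose also that one of the following holds:*

(a) *$e_i(x)=-h$ for all $i$, and some $z\in\Gamma$ satisfies $|z-y(x)-tb|\le\kappa t$ and $-t^2\le g_j(x,z)\le0$ for $j\in I$;*

(b) *$x\in M$ and the shifting condition holds.*

*Then $\Delta_h\ge|b|^2t/2$.*

*Proof.* The constants in this proof do not depend on $\kappa$. By (3.2), $|q|t^2\le\kappa^2h$. Since $|q|\ge c$, we get $t^2\le C\kappa^2h$, and in particular $t\le\kappa$ for small $h$.

Assume (a). By Lemma 3.1(ii), $z\in Z(x,Ct)$. For small $\kappa_0$ this implies $f(x,z)<V_0(x)+h=V_i(x)$ for $i\ge1$. Hence $\emptyset\ne S_h(x)\subseteq Z(x,Ct)$.

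Let $z'\in S_h(x)$ and $w=z'-z$. By Lemma 3.1(i), $|w|\le Ct$ and $|w-P_xw|\le Ct^2$. Therefore

$$\langle q,w\rangle=\langle P_xq,w\rangle+\langle q,w-P_xw\rangle=\rho\langle b,w\rangle+O(\kappa\rho t).\tag{3.3}$$

It follows that $|\langle q,w\rangle|\le C\rho t\le C\kappa h<h$. But $\langle q,w\rangle\in h\mathbb Z$, so $\langle q,w\rangle=0$. Now (3.3) gives $\langle b,w\rangle=O(\kappa t)$, and so
$$\langle b,z'-y(x)\rangle=|b|^2t+O(\kappa t).$$
By (1.2), $\varphi(x)\le v+C\kappa t$. Lemma 3.1(i) now shows that $F(x,z')\le v-|b|^2t+C\kappa t$ for every $z'\in S_h(x)$. This proves the claim when $\kappa_0$ is small.

Assume (b). Let $z$ be a grid point nearest to $y(x)+tP_xb$. Then $g_I(x,z)=O(t^2+h)=O(h)$. By the shifting condition, $x'\mapsto(e(x'),g_I(x',\bar y))$ has a surjective derivative at $\bar x$. So there is $x'=x+O(h)$ with $g_I(x',z)=0$ and $e_i(x')=-h$ for all $i$. Moreover,

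$$|P_{x'}q-P_xq|\le Ch|q|\le C\kappa\rho,\qquad |z-y(x')-tb|\le Ch+Ct|x-\bar x|\le C\kappa t.$$

Thus (3.2) and (a) hold at $x'$ with $C\kappa$ in place of $\kappa$. It remains to decrease $\kappa_0$. ∎

**Theorem 3.1.** *Assume (A1)–(A3), $p\ge1$, $\beta\ne0$, and the shifting condition. Let*

$$\gamma:=\frac{2m}{2m+2p+r}.$$

*For almost every lattice $\Lambda$ and every $\varepsilon>0$,*

$$h^{\gamma+\varepsilon}\le\Delta_h\le h^{\gamma-\varepsilon}$$

*for all small $h$ and all offsets. The upper bound does not require the shifting condition.*

*Proof.* Note that $\gamma<1$ and $m/\gamma=m+p+r/2$. It suffices to treat one small rational $\varepsilon$ at a time. We write $q=\nu+\tau$ as in (3.1).

*Upper bound.* Suppose that $\Delta_h>h^{\gamma-\varepsilon}$ with $h$ small. Lemma 3.2 provides $x$, $q$, and $t\ge ch^{\gamma-\varepsilon}$. By (1.2), $x=\bar x+d+d'$ with $d\in T$, $|d|\le C\sqrt t$, and $|d'|\le Ct$. Also
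$$|\tau|\le|P_xq|+C\sqrt t\,|q|\le Cht^{-3/2}.$$
Hence (3.1) gives $|\tau+A_\nu d|\le Ch/t$. So, for an integer $J$ independent of $h$ and $a$, the vector $q$ lies in

$$B_J(h,t):=\big\{\nu+\tau\ne0:\ |\nu|\le Jh/t^2,\ \ |\tau+A_\nu d|\le Jh/t\ \text{ for some }d\in T,\ |d|\le J\sqrt t\big\}.$$

After enlarging $J$, we may round $h$ and $t$ to powers of $2$, with $h^{\gamma-\varepsilon}/J\le t\le1$.

For fixed $\nu$, the admissible $\tau$ lie within $Jh/t$ of a ball of radius $CJ^2ht^{-3/2}$ in a subspace of dimension at most $r$. Therefore

$$\operatorname{vol}B_J(h,t)\le C_J\Big(\frac h{t^2}\Big)^p\Big(\frac h{t^{3/2}}\Big)^r\Big(\frac ht\Big)^{m-p-r}=C_J\big(ht^{-1/\gamma}\big)^m.$$

The sum over the dyadic $t$ in question is $O(h^{m\varepsilon/\gamma})$, which is summable over dyadic $h\le1$. By Proposition 1.1(iii) and the Borel–Cantelli lemma, almost every $\Lambda^*$ meets only finitely many of these sets for each $J$. This proves the upper bound.

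*Lower bound.* Fix $\kappa\in\{1,\frac12,\frac13,\dots\}$. For dyadic $h$ put $t=h^{\gamma+\varepsilon}$ and $\rho=\kappa h/t$. Choose a closed ball $N_0$ inside the unit ball of $N$, not containing $0$, on which $A_\nu$ has rank $r$. The $r$ nonzero singular values of $A_\nu$ are bounded below on $N_0$. For small $\kappa'>0$ define

$$B'(h):=\big\{\nu+\tau:\ \nu\in\kappa'(\rho/t)N_0,\ \ |\tau+A_\nu d-\rho b|\le\kappa'\rho\ \text{ for some }d\in T,\ |d|\le\kappa'\sqrt t\big\}.$$

Let $q\in B'(h)$ with $h$ small. Then $|\tau|\le C\rho/\sqrt t$ and $|q|\le2\kappa'\rho/t$. For the corresponding $d$, take $x=\bar x+d+O(|d|^2)$ in $M$. By (3.1), $|P_xq-\rho b|\le C\kappa'\rho$. These constants do not involve $\Lambda$. We can therefore fix $\kappa'$, depending only on $\kappa$ and the data, so that (3.2) holds for every mesh in $[h,2h]$ when $h$ is small. Here we use $\gamma+\varepsilon<1$.

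With this choice,

$$\operatorname{vol}B'(h)\ge c_\kappa\Big(\frac\rho t\Big)^p\Big(\frac\rho{\sqrt t}\Big)^r\rho^{m-p-r}\ge c_\kappa' h^{-m\varepsilon/\gamma}.$$

By Proposition 1.1(iii) and the Borel–Cantelli lemma, almost every $\Lambda^*$ meets $B'(h)$ for all small dyadic $h$. This holds simultaneously for our countably many $\kappa$. For such a lattice choose $\kappa\le\kappa_0$. Lemma 3.3(b) gives $\Delta_h\ge ch^{\gamma+\varepsilon}$ for all small $h$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

Theorem 3.1 says nothing about a prescribed lattice such as $\mathbb Z^m$. Under the turning condition we can treat every lattice. Aligning a constraint normal with a dual vector $q$ costs the leader about $(|Pq|/|q|)^2$, and it earns about $(h/|q|)^{1/2}$. This suggests looking for the shortest dual vector that is worth its cost:

$$Q(h):=\min\big\{|q|:\ q\in\Lambda^*\setminus\{0\},\ |Pq|^4\le h|q|^3\big\}.$$

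**Theorem 3.2.** *Assume (A1)–(A3), $p\ge1$, $\beta\ne0$, and the turning condition. Assume also that either the shifting condition holds, or $p=1$ and the active constraint does not depend on $x$. Then for every lattice, all small $h$, and all offsets,*

$$c\sqrt{h/Q(ch)}\ \le\ \Delta_h\ \le\ C\sqrt{h/Q(Ch)}.\tag{3.4}$$

*In particular:*

(i) *$\Delta_h/h^{2/3}\to+\infty$ as $h\to0$;*

(ii) *if $N$ contains a nonzero vector of $\Lambda^*$, then $\Delta_h\asymp h^{1/2}$;*

(iii) *if $N$ is badly approximable, that is, $|Pq|\ge c|q|^{-p/(m-p)}$ for all $q\in\Lambda^*\setminus\{0\}$, then $\Delta_h\asymp h^{2m/(3m+p)}$.*

*Proof.* *Step 1: $Q(h)=o(h^{-1/3})$.* Fix a unit vector $\nu\in N$ and $\varepsilon>0$. A linear flow on a torus is uniformly recurrent, so the set of $s$ with $\operatorname{dist}(s\nu,\Lambda^*)<\varepsilon$ has bounded gaps. For small $h$ there is thus $q\in\Lambda^*$ with $|Pq|<\varepsilon$ and $\varepsilon^{4/3}\le h^{1/3}|q|\le2\varepsilon^{4/3}$. This vector satisfies $|Pq|^4\le h|q|^3$.

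*Step 2: the upper bound.* By Step 1 we may assume $\Delta_h\ge h^{2/3}$. Apply Lemma 3.2 to a feasible pair with $v-F(x,z)\ge\Delta_h/2$. Then $t\ge c\Delta_h$ and $|Pq|\le Ch/t+C\sqrt t\,|q|$. Hence

$$|Pq|^4\le Ch^{4/3}+Ct^2|q|^4\le Ch|q|^3.$$

So $Q(Ch)\le|q|\le Ch/t^2$, which gives the upper bound in (3.4).

*Step 3: aligning a normal.* We fix a small $\kappa>0$, then a small $c_1>0$ depending on $\kappa$, and then let $h\to0$. Let $q$ attain $Q(c_1h)$. By minimality, $q$ is primitive in $\Lambda^*$. Put
$$\hat q=q/|q|,\qquad \theta=|P\hat q|,\qquad s_0=\sqrt{h/|q|}.$$
By the definition of $Q$ and Step 1,

$$\theta^2\le\sqrt{c_1}\,s_0,\qquad s_0\to0,\qquad h\le C|q|h=o(s_0).\tag{3.5}$$

For each unit $\nu\in N$, the map $x\mapsto PP_x\nu$ from $M$ to $N^\perp$ has the surjective derivative $A_\nu$ at $\bar x$. The unit sphere of $N$ is compact, and $\hat q$ approaches it. Hence, for every small $\zeta\in N^\perp$, there is $x\in M$ with $PP_x\hat q=\zeta$ and $|x-\bar x|\le C(\theta+|\zeta|)$. Since $P_x\hat q-\zeta=(P_x-P)P_x\hat q$, this point satisfies

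$$|x-\bar x|\le C(\theta+|\zeta|),\qquad |P_x\hat q-\zeta|\le C|x-\bar x||\zeta|.\tag{3.6}$$

Suppose that the shifting condition holds. Take $\zeta=s_0b$, $\rho=s_0|q|$, and $t=\kappa s_0$. Then $\rho t=\kappa h$ and $|q|t=\kappa\rho$. The other inequalities in (3.2) follow from (3.5) and (3.6) when $c_1$ is small. Lemma 3.3(b) gives $\Delta_h\ge cs_0$, as required.

*Step 4: a fixed constraint.* Now let the only active constraint be $g_1(y)\le0$. The leader cannot move the constraint onto a grid point, so we must find a grid point close to it.

Near $\bar y$, let $\Sigma=\{g_1=0\}$, with unit normal $\mathbf n=\nabla g_1/|\nabla g_1|$. Let $P^y$ be the tangent projection at $y\in\Sigma$, and let $\pi$ be the nearest point projection onto $\Sigma$. Thus $P_x=P^{y(x)}$. Let $B$ be the derivative of $\mathbf n$ along $\Sigma$ at $\bar y$, a symmetric operator on $N^\perp$.

The turning condition says that $B\nabla y(\bar x)T=N^\perp$. So $B$ is invertible, and $x\mapsto(e(x),y(x))\in\mathbb R^k\times\Sigma$ has a surjective derivative at $\bar x$. Choose $\xi\in N^\perp$ with $|B\xi+b|\le\kappa$ and $\langle B\xi,\xi\rangle\ne0$.

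By (3.6) with $\zeta=0$, there is $y_q\in\Sigma$ with $|y_q-\bar y|\le C\theta$ and, after changing the sign of $q$ if necessary, $\mathbf n(y_q)=\hat q$. Along the curve $\chi(s)=\pi(y_q+s\xi)$ we have, as $h,s\to0$,

$$P^{\chi(s)}\hat q=-sB\xi+o(s),\qquad \frac d{ds}\langle\hat q,\chi(s)\rangle=-s\langle B\xi,\xi\rangle+o(s).\tag{3.7}$$

Recall that $|q|s_0^2=h$. For a constant $K$ depending only on $\xi$, the function $\langle q,\chi(s)\rangle$ therefore varies by more than $h$ on $[s_0,Ks_0]$. Choose $s$ in this interval so that $y^*:=\chi(s)$ lies on a hyperplane $\Pi=\{y:\langle q,y-a\rangle=jh\}$ with $j\in\mathbb Z$.

Since $q$ is primitive, $\Pi\cap\Gamma$ is a translate of $h(\Lambda\cap q^\perp)$. Fix a basis $\ell_1,\dots,\ell_m$ of $\Lambda$, ordered so that $\langle q,\ell_1\rangle\ne0$. The $m-1$ vectors $\langle q,\ell_1\rangle\ell_i-\langle q,\ell_i\rangle\ell_1$, $i\ge2$, are independent elements of $\Lambda\cap q^\perp$ of length $O(|q|)$. Hence every point of $\Pi$ is within $C|q|h$ of $\Pi\cap\Gamma$.

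By (3.7), the component of $\nabla g_1(y^*)$ parallel to $\Pi$ has length comparable to $s$. Move from $y^*$ against this component by a sufficiently large constant multiple of $|q|h$, and round to a point $z\in\Pi\cap\Gamma$. The linear change in $g_1$ is negative and of order $s|q|h$. By (3.5), it dominates the remainder $O(|q|^2h^2)$. Thus

$$|z-y^*|=o(s_0),\qquad g_1(z)<0,\qquad |g_1(z)|=o(s_0^2).$$

Put $\rho=s|q|$ and $t=\kappa h/\rho$, so that $\kappa s_0/K\le t\le\kappa s_0\le\kappa s$. Choose $x$ with
$$e_i(x)=-h\ \ \forall i,\qquad y(x)=\pi(y^*-tb),\qquad |x-\bar x|\le C(\theta+Ks_0).$$
Then $z-y(x)=tb+o(t)$, and (3.7) gives $P_x\hat q=sb+O(\kappa s)$. By (3.5), $|x-\bar x|^2\le\kappa t$ when $c_1$ is small. So (3.2) and hypothesis (a) of Lemma 3.3 hold with $C\kappa$ in place of $\kappa$, where $C$ does not depend on $\kappa$. Hence $\Delta_h\ge cs_0$, and (3.4) is proved.

*Step 5: the special cases.* Claim (i) follows from Step 1, and in case (ii) the function $Q$ is bounded.

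In case (iii), every $q$ admissible for $Q(h)$ satisfies $|q|^{(3m+p)/(m-p)}\ge c/h$. Conversely, for $R\ge1$ Minkowski's theorem gives $q\in\Lambda^*\setminus\{0\}$ with $|q|\le CR$ and $|Pq|\le R^{-p/(m-p)}$. The hypothesis forces $|q|\ge cR$, so $|Pq|^4/|q|^3\le CR^{-(3m+p)/(m-p)}$. Therefore $Q(h)\asymp h^{-(m-p)/(3m+p)}$, and (iii) follows from (3.4). ∎

These large errors disappear when $\beta=0$. They also disappear if the grid is used only to evaluate the value function in the combined program of [16]:

$$\begin{aligned}\text{CP}_h\qquad \tilde v_h:=\inf_{x\in X,\,y,\,u}\ &F(x,y)\\ \text{s.t. }\ &f(x,y)\le V_h(x),\quad \nabla_yf(x,y)+\nabla_yg(x,y)^\top u=0,\\ &g(x,y)\le0,\quad u\ge0,\quad\langle u,g(x,y)\rangle=0.\end{aligned}$$

**Proposition 3.1.** *Assume (A1)–(A3), and let $h$ be small. Then $0\le v-\tilde v_h\le C\delta_h$. If $\beta=0$, then also $|\Delta_h|\le C\delta_h$.*

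*Proof.* The point $(\bar x,\bar y,\bar u)$ is feasible for $\text{CP}_h$. By Proposition 1.3(ii), a feasible point with $F\le v$ has $(x,y)$ near $(\bar x,\bar y)$. Nondegeneracy and the KKT constraint then force $y=y(x)$. So $F=\varphi(x)\ge v-C\delta_h$ by (1.5).

Now let $b=0$. If $z\in S_h(x)$ and $F(x,z)\le v$, then (1.5) and Lemma 3.1(i) give
$$F(x,z)\ge v+c|x-\bar x|^2-C\sqrt{\delta_h}\,|x-\bar x|-C\delta_h\ge v-C\delta_h.$$
Conversely, choose $x=\bar x+O(\delta_h)$ with $e_i(x)=-K\delta_h$ for all $i$, where $K$ is large. Proposition 1.3(i) gives $\emptyset\ne S_h(x)\subseteq Z(x,C\sqrt{\delta_h})$. On this set $F(x,\cdot)\le v+C\delta_h$. ∎

*Remark 3.1.* The lower level KKT system was added in [16] so that multipliers would exist. Proposition 3.1 gives this redundant constraint a second role. It reduces the discretization error to $O(h^2)$ in the setting of Theorem 2.1, and to $O(h)$ in the settings of Theorems 3.1 and 3.2. These are the rates familiar from semi-infinite programming [14].

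## 4. Illustrative examples

*Example 4.1 (the exponent $4/7$).* Let $\alpha\in\mathbb R$ and $\Lambda=\mathbb Z^2$, and consider

$$\begin{aligned}\min\ &(x-\alpha)^2+xy_1-y_2\\ \text{s.t. }&|x-\alpha|\le1,\quad y\in\arg\max\{y_1+xy_2:\ y_1^2+y_2^2\le1\}.\end{aligned}$$

Here $y(x)=(1,x)/\sqrt{1+x^2}$ and $\varphi(x)=(x-\alpha)^2$, so $v=0$. We have $k=0$, $p=1$, $N=\mathbb R(1,\alpha)$, and $b=(-\alpha,1)$. The constraint is independent of $x$, and the turning condition holds. Since $|q_2-\sqrt2q_1|\ge c/|q|$ for nonzero $q\in\mathbb Z^2$, Theorem 3.2 gives

$$-v_h\asymp h^{1/2}\quad\text{for rational }\alpha,\qquad\qquad -v_h\asymp h^{4/7}\quad\text{for }\alpha=\sqrt2.$$

In the second case the leader attains this order by choosing $x$ near a fraction whose denominator has order $h^{-1/7}$.

*Example 4.2 (all exponents of Theorem 3.1 occur).* Let $1\le p<m$, $0\le r\le m-p$, and $n=p+r$. The follower minimizes $|y|^2$ subject to $|y|^2\le9m$ and

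$$y_1+\sum_{i=1}^rx_{p+i}y_{p+i}\ge x_1,\qquad y_j\ge x_j\quad(2\le j\le p).$$

Let $\bar x$ have its first $p$ coordinates equal to $1$ and the others equal to $0$, and let $X=\bar x+[-\frac12,\frac12]^n$. The response is unique and smooth. Denote its last coordinate by $y_m(x)$, and take
$$F=|x-\bar x|^2+y_m(x)-y_m.$$
Then $b=(0,\dots,0,1)$, the shifting condition holds, and the turning rank is $r$. So $\Delta_h=h^{2m/(2m+2p+r)+o(1)}$ for almost every lattice. The direct sum of this program and Example 2.1 is a nonconvex instance with $m+1$ follower variables and $\mu_1>0$.

The exceptional set of lattices in Theorem 3.1 cannot be removed. If $r=0$ and $\Lambda=\mathbb Z^m$, the follower rounds each coordinate separately, and $|\Delta_h|\le h/2$.

*Example 4.3 (turning alone is not enough).* Let $X=[-1,1]$ and $F=x^2-y_2$. The follower minimizes $|y+(1,x)|^2$ subject to $y_1+xy_2\ge0$ and $|y|^2\le1$. Then $y(x)\equiv0$ and $b=(0,1)$, and the turning condition holds. However, the active constraint pivots about the origin, so it is neither fixed nor shifted. Every grid containing the origin has $\Delta_h=0$. The additional hypothesis of Theorem 3.2 therefore cannot be omitted.
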